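# A SHORT PROOF OF LOCATELLI'S CONVERGENCE THEOREM FOR CONTINUOUS SIMULATED ANNEALING

Claude

*Autonomous unpublished manuscript*

**Abstract**

Locatelli (1996) proved convergence in probability for a simulated annealing algorithm that samples in a ball around the current point and sets its temperature from the best value found so far. The theorem concerns a continuous function with finitely many global minimizers on a compact set with connected interior. It assumes mild measure conditions, a small switching threshold and logarithmically slow cooling. We give a short, self-contained proof under the same assumptions, with a cooling constant no larger than the original one. The proof rests on one hitting estimate and on the inequality $se^{-s/t}\le t$.

SIMULATED ANNEALING; CONTINUOUS GLOBAL OPTIMIZATION; ADAPTIVE COOLING

AMS 2020 SUBJECT CLASSIFICATION: PRIMARY 60J20; SECONDARY 90C26

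## 1. Introduction

The subject of this paper is the main theorem of Locatelli [9, Theorem 3], on simulated annealing with local steps in a continuous domain. Section 2 describes the algorithm. Section 3 gives the assumptions and a hitting estimate, which is proved in the appendix, and Section 4 contains the new proof. Here we recall the background and say which ideas are borrowed.

Simulated annealing is the Metropolis method [13] run at a decreasing temperature. It was proposed for combinatorial problems in [8] and [3], and Hajek [7] determined how slowly the temperature must fall on a finite state space. On continuous domains, Bélisle [1] proved convergence when a single step can reach any part of the feasible set (see [4], [5], [6] for later results of this kind). Locatelli [9] allowed steps of bounded length by keeping the temperature high at points much worse than the best one seen so far, with a schedule related to that of [2]. Variants are studied in [10], [11], [12]. We know of no later simplification of the proof in [9], and our comparison is with that proof only.

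From [9] we keep the estimate along a path of small neighbourhoods, and the plan of treating the first visit to a near-optimal set separately from later returns. Arguing over a fixed block of iterations goes back at least to [1]. Gerber and Bornn [4, Lemmas 4 and 5] control the deterioration of the objective by adding up the individual bad moves, under the condition that $\sum_k c_k\log k<\infty$ for the temperatures $c_k$. That condition excludes logarithmic cooling. We add up the bad moves in expectation and over one block only, after replacing the indicator of the near-optimal set by a piecewise linear function of the objective. Convergence then follows from a linear inequality with a fixed contraction factor. No result from these papers is used in our proofs.

## 2. The problem and the algorithm

Let $X\subset\mathbb R^d$ be compact and let $f:X\to\mathbb R$ be continuous, with minimum value $f^*$. Put
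$$B_\varepsilon=\{x\in X: f(x)\le f^*+\varepsilon\}.$$
We write $\lambda$ for Lebesgue measure, $X^\circ$ for the interior of $X$, and $S(x,R)$ for the ball with centre $x$ and radius $R$.

At iteration $k$ the algorithm holds a point $x_k$ and a temperature $c_k\ge0$, both determined by the history $\mathcal F_k$. Given this history, it proceeds as follows.

1. Draw a candidate $y_{k+1}$ from $D(x_k,\cdot)$, where $D$ is a Markov kernel on $X$.
2. Let $s=f(y_{k+1})-f(x_k)$. Accept the candidate with probability $1$ if $s\le0$, and with probability $e^{-s/c_k}$ if $s>0$ (read as $0$ when $c_k=0$).
3. Put $x_{k+1}=y_{k+1}$ if the candidate is accepted, and $x_{k+1}=x_k$ otherwise.

Only ascents can be rejected, so in all cases
$$f(x_{k+1})\le f(y_{k+1}).\tag{1}$$

The aim is to show that $P(x_k\in B_\varepsilon)\to1$ for every $\varepsilon>0$. If $D(x,\cdot)$ has a density bounded below on all of $X$, then, under some regularity conditions, it suffices that $c_k\to0$ in probability [1]. With local steps the rate of cooling matters. For irreducible, weakly reversible moves on a finite set, and deterministic $c_k\downarrow0$, the exact condition is $\sum_k e^{-d^*/c_k}=\infty$, where $d^*$ is the greatest depth of a non-global local minimum [7]. Our sufficient condition will have the same form.

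## 3. When the optimum value is known

This case is a first application of the estimate on which Section 4 depends. The following assumptions hold throughout the paper. They are those of [9], with the same numbering.

1. There are $R,\alpha,\alpha'>0$ such that each $D(x,\cdot)$ is concentrated on $S(x,R)\cap X$, and $\alpha\lambda(B)\le D(x,B)\le\alpha'\lambda(B)$ for all Borel $B\subset S(x,R)\cap X$.
2. $X$ is connected.
3. $X^\circ$ is non-empty and connected.
4. $f$ has finitely many global minimizers $x_i^*$.
5. For some $\rho\in(0,R/4]$, the sets $M_i=\{x\in X:\|x-x_i^*\|<\rho\}$ are disjoint, and $\lambda(B_\varepsilon\cap M_i)>0$ for all $i$ and all $\varepsilon>0$.
6. $\lambda(X\setminus X^\circ)=0$.
7. $x_0\in X^\circ$ almost surely.

As in [9, (2)], we fix a threshold $\bar\varepsilon>0$ so small that
$$A:=\{x\in X:f(x)<f^*+2\bar\varepsilon\}\subset\bigcup_i M_i.\tag{2}$$

Let $Y$ be the closure of $X^\circ$. It is compact and connected, and its non-empty relatively open subsets have positive measure. It meets $A$ by Assumptions 5 and 6. Almost surely it contains every $x_k$, by Assumptions 1, 6 and 7.

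Two constants measure how hard it is to reach $A$. A *chain of length $n\ge1$* is a sequence $z_0,\dots,z_n$ in $Y$, repetitions allowed, with $\|z_j-z_{j-1}\|<R$ for $1\le j\le n$ and $z_n\in A$. The starting points of such chains form a non-empty set $C_n$, which is open in $Y$ and increases with $n$. The union of the $C_n$ contains every point of $Y$ at distance less than $R$ from it. Hence it is also closed, and so equals $Y$. By compactness some $C_n$ equals $Y$. We set
$$N=\min\{n\ge0:C_{n+1}=Y\},$$
$$\Delta=\sup\{f(y)-f(x):x\in X\setminus A,\ y\in X,\ \|y-x\|<R\},$$
with $\Delta=0$ if $A=X$.

Let $L=N+2$. For a given $\varepsilon>0$, let $V_k$ be the event that at least one of $x_k,\dots,x_{k+L}$ lies in $B_\varepsilon$.

**Lemma 1.** *For every $\varepsilon>0$ there is $\delta\in(0,1)$ with the following property, whatever the cooling schedule. Let $k\ge0$, $\theta>0$ and $H\in\mathcal F_k$. Suppose that, on $H$, we have $c_j\ge\theta$ whenever $k\le j<k+L$ and $x_j\notin A$. Then*
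$$P(V_k\mid\mathcal F_k)\ge\delta e^{-N\Delta/\theta}\quad\text{almost surely on }H.$$

The appendix contains the proof. The lemma gives [9, Theorem 1] at once.

**Theorem 1.** *Suppose that Assumptions 1–7 and (2) hold. Let $c_k=f(x_k)-f^*$ when this difference exceeds $\bar\varepsilon$, and $c_k=0$ otherwise. Then $f(x_k)\to f^*$ almost surely.*

*Proof.* Let $\varepsilon\le\bar\varepsilon$. By Lemma 1 with $\theta=\bar\varepsilon$, the probability of avoiding $B_\varepsilon$ up to time $nL$ is at most $(1-\delta e^{-N\Delta/\bar\varepsilon})^n$, which tends to $0$. Once in $B_\varepsilon$, the algorithm has temperature zero and stays there. ∎

## 4. The general case

When $f^*$ is unknown, the schedule of [9] uses the record $f_k^*=\min_{j\le k}f(x_j)$. By (1), including the candidates in this minimum would not change it. The temperature is
$$c_k=\begin{cases}f(x_k)-f_k^*&\text{if }f(x_k)-f_k^*>\bar\varepsilon,\\ t_k&\text{otherwise,}\end{cases}\tag{3}$$
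where $(t_k)$ is a deterministic, positive, non-increasing sequence. Throughout this section we assume
$$t_k\to0,\qquad\sum_k e^{-N\Delta/t_k}=\infty.\tag{4}$$
The series diverges, for example, if $t_k\ge N\Delta/\log k$ for all large $k$.

Fix $\varepsilon\in(0,\bar\varepsilon/2]$ and take $\delta$ from Lemma 1. Let $H_k$ be the event that at least one of $x_0,\dots,x_k$ lies in $B_\varepsilon$, and let $q_k=1-P(H_k)$. Slow cooling is needed only to secure a first visit.

**Lemma 2.** *We have $q_k\to0$.*

*Proof.* Once $t_k\le\bar\varepsilon$, all of $c_k,\dots,c_{k+L-1}$ are at least $t_{k+L}$. Lemma 1 then gives
$$q_{k+L}\le\bigl(1-\delta e^{-N\Delta/t_{k+L}}\bigr)q_k.$$
The series in (4) has non-increasing terms, so it also diverges along the multiples of $L$. Hence $q_{nL}\to0$, and $q_k$ is non-increasing. ∎

Next we need to know that the algorithm rises slowly from low values. We measure its height by
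$$g(x)=\min\Bigl\{1,\ \frac{(f(x)-f^*-\varepsilon)^+}{\varepsilon}\Bigr\},$$
which is $0$ on $B_\varepsilon$ and $1$ outside $B_{2\varepsilon}$. Write $g_k=g(x_k)$.

**Lemma 3.** *For every $k$, $E(g_{k+1}-g_k)^+\le t_k/\varepsilon$.*

*Proof.* If $x_k\notin B_{2\varepsilon}$, then $g_k=1$ and $g$ cannot increase. Otherwise $f(x_k)-f_k^*\le2\varepsilon\le\bar\varepsilon$, so $c_k=t_k$. A candidate that raises $f$ by $s>0$ raises $g$ by at most $s/\varepsilon$, and is accepted with probability $e^{-s/t_k}$. The claim follows from $se^{-s/t_k}\le t_k$. ∎

The main theorem follows from these lemmas.

**Theorem 2.** *Suppose that Assumptions 1–7 and (2) hold, and that the temperatures are given by (3), with $(t_k)$ deterministic, positive, non-increasing and satisfying (4). Then*
$$\lim_{k\to\infty}P(x_k\in B_\varepsilon)=1\qquad\text{for every }\varepsilon>0.$$

*Proof.* Keep $\varepsilon\le\bar\varepsilon/2$ as above. On $H_k$, if $j\ge k$ and $x_j\notin A$, then $f(x_j)-f_j^*\ge2\bar\varepsilon-\varepsilon>\bar\varepsilon$, and so $c_j>\bar\varepsilon$. By Lemma 1,
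$$P(V_k\mid\mathcal F_k)\ge\eta:=\delta e^{-N\Delta/\bar\varepsilon}\quad\text{on }H_k.\tag{5}$$
Along every trajectory,
$$g_{k+L}\le g_k\mathbf 1_{V_k^c}+\sum_{j=k}^{k+L-1}(g_{j+1}-g_j)^+.\tag{6}$$
Indeed, on $V_k$ we add the increments starting from a time in the block at which $g$ vanishes, and off $V_k$ we add them starting from time $k$.

Take expectations in (6). Using (5), the bound $0\le g_k\le1$ and Lemma 3, we obtain
$$Eg_{k+L}\le(1-\eta)Eg_k+q_k+Lt_k/\varepsilon.\tag{7}$$
The last two terms tend to $0$, by Lemma 2 and (4). Thus $\ell=\limsup_k Eg_k\in[0,1]$ satisfies $\ell\le(1-\eta)\ell$, which forces $\ell=0$. Therefore $P(x_k\notin B_{2\varepsilon})\le Eg_k\to0$. Since $\varepsilon$ can be arbitrarily small, the theorem follows. ∎

Let us check that this contains [9, Theorem 3] with its original constant. There $t_k\downarrow0$ and
$$t_k\ge(1+\mu)\frac{N'\,\Delta F}{\log k}\quad\text{for some }\mu>0,\tag{8}$$
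where we write $N'$ for the integer called $N$ in [9].

- The integer $N'$ is the largest graph distance to a vertex $\bar y\in B_{\bar\varepsilon}$ in a finite connected graph with vertices in $X^\circ$. The graph is chosen so fine that adjacent vertices are less than $R$ apart and every point of $Y$ is less than $R$ from a vertex. One step to a vertex, followed by a shortest path to $\bar y$, is a chain of length at most $N'+1$. So $N\le N'$.
- The number $\Delta F$ is the largest increase of $f$ in one step from a point outside $B_\varepsilon$, where the accuracy $\varepsilon$ is taken to be at most $\bar\varepsilon$ (see [9, Lemmas 2 and 3]). Since $B_\varepsilon\subset A$, we have $\Delta\le\Delta F$.

Consequently (8) gives $e^{-N\Delta/t_k}\ge1/k$, and (4) holds. This remains true for $\mu=0$.

Theorem 2 also shows that the expected fraction of time spent in $B_\varepsilon$ tends to $1$ (compare [9, Theorem 2]). Over any finite interval after time $K$, this fraction is at least $\inf_{k\ge K}P(x_k\in B_\varepsilon)$.

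## 5. Conclusion

We have reproved the convergence theorem of [9] under its original assumptions, with the slightly weaker cooling condition (4). Section 3 stated one hitting estimate. Section 4 applied it at temperature $t_{k+L}$ for the first visit to $B_\varepsilon$, and at temperature $\bar\varepsilon$ for the returns.

Several parts of the original argument are no longer needed. Connectedness and compactness replace the construction of a net and its graph [9, Lemma 5]. One product replaces the series estimates for hitting times [9, Lemmas 1 and 4]. The inequality $se^{-s/t}\le t$ replaces the study of thin shells around a level set [9, Lemma 3], so the upper density bound serves only to keep the iterates in $Y$. Finally, (7) replaces the case analysis that ends the original proof. We do not claim that (4) is necessary or that the constant $N\Delta$ is optimal.

## Appendix. Proof of Lemma 1

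Every point of $Y$ starts a chain $z_0,\dots,z_{N+1}$. The inequalities defining a chain are strict. Hence the $z_j$ have relatively open neighbourhoods $U_j\subset Y$ such that $U_{N+1}\subset A$ and $\|u-v\|<R$ for all $u\in U_{j-1}$, $v\in U_j$. Call $(U_0,\dots,U_{N+1})$ a *corridor*. By compactness, there is a finite list of corridors whose initial sets $U_0$ cover $Y$.

Choose $\beta\in(0,1)$ such that $\alpha\lambda(U)\ge\beta$ whenever $U$ is a set in one of these corridors or one of the sets $B_\varepsilon\cap M_i$. This is possible because there are finitely many such sets, all of positive measure.

Condition on $\mathcal F_k$, work on $H$, and take the first corridor in the list with $x_k\in U_0$. Put
$$\sigma=\inf\{j\ge0:x_{k+j}\in A\},\qquad G_j=\{\sigma\le j\}\cup\{x_{k+j}\in U_j\}.$$
Then $G_0$ holds. Suppose that $G_{j-1}$ holds, where $1\le j\le N+1$, and condition on $\mathcal F_{k+j-1}$. If $\sigma\le j-1$, then $G_j$ is certain. Otherwise $x_{k+j-1}\in U_{j-1}\setminus A$, and the next candidate falls in $U_j$ with probability at least $\beta$. Such a candidate is accepted with probability at least $e^{-\Delta/\theta}$. For $j=N+1$ it is always accepted, because a move into $A$ from outside is a descent. Multiplying these bounds gives
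$$P(\sigma\le N+1\mid\mathcal F_k)=P(G_{N+1}\mid\mathcal F_k)\ge\beta^{N+1}e^{-N\Delta/\theta}.$$

On $\{\sigma=j\}$, the point $x_{k+j}$ lies in some $M_i$ by (2), and $M_i$ has diameter less than $R$. Given $\mathcal F_{k+j}$, the next candidate therefore falls in $B_\varepsilon\cap M_i$ with probability at least $\beta$, and then $x_{k+j+1}\in B_\varepsilon$ by (1). Summing over $j\le N+1=L-1$ proves the lemma with $\delta=\beta^{N+2}$. ∎
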